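# How Many References Does It Take to Measure Precision and Recall?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models are assessed on benchmarks that have many prompts but few reference outputs for each. We determine what such a benchmark can reveal about the precision–recall curve of Sajjadi et al. Suppose that outputs fall into $k$ fixed cells, and that each of $n$ unrelated prompts comes with $r$ references and $s$ model samples. As $k\to\infty$, the point of the curve at a fixed slope can be estimated with vanishing worst-case error if and only if
$$\min(r,s)\gg\max\{\sqrt k,\ k/\log(nk)\}.$$
Well below this threshold, any two curves can be approximately confounded. With far fewer than $\sqrt k$ references, this remains true for infinitely many prompts. Above the threshold, and provided that $\min(r,s)\le k\,(nk)^{o(1)}$, we find the minimax error including its leading constant. It is asymptotic to $\mathfrak b\sqrt k/(2D)$, where $\mathfrak b=0.2801\ldots$ is Bernstein's constant and $D$ is an explicit function of the benchmark size and the slope. For a single prompt and $k/\log k\ll\min(r,s)\le k^{1+o(1)}$, this gives the sharp constant for estimating total variation distance on a large alphabet.

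## 1 Introduction

A generative model can fail by producing outputs that the data do not contain, or by omitting outputs that they do contain. Sajjadi et al. [1] separated these failures with a curve, called precision and recall for distributions (PRD). To compute it, they sort real and generated samples into $k$ clusters and compare the two histograms. This works when each histogram contains many samples.

For conditional models, it usually does not. A captioning or translation benchmark may have thousands of prompts and a handful of human answers to each. Pooling the answers changes the question, because a model that ignores its prompt can have a perfect pooled curve. Averaging the curves of the individual prompts addresses the right question, but every term is biased, and averaging does not remove bias.

It is therefore unclear whether such a benchmark determines precision and recall at all. Can more prompts make up for missing references? If so, at what exchange rate, and up to what limit? We answer these questions for a finite state space, with no assumption that links different prompts.

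**Our contributions:** **(1)** We find the minimax error at any fixed slope, with its leading constant, as a function of the numbers of cells, prompts, references and model samples. The formula holds when $k\to\infty$, the error tends to zero, and $\min(r,s)\le k(nk)^{o(1)}$. **(2)** We give an estimator that approaches this constant. **(3)** We show that the threshold for consistent estimation is $\max\{\sqrt k,k/\log(nk)\}$ samples per prompt. Well below it, a benchmark cannot distinguish a nearly perfect model from one that is nearly disjoint from the data. **(4)** We show that, when the model's probabilities are known and $r\gg\sqrt k$, prompts stop improving the leading term once $nk$ reaches $4^r$. **(5)** With one prompt, we obtain the sharp constant for estimating total variation distance in the range $k/\log k\ll\min(r,s)\le k^{1+o(1)}$.

## 2 Background and Related Work

PRD was extended to general distributions in [2] and placed in a family of divergence frontiers in [3]. Estimators are studied in [4, 5], and precision and recall are applied to language models in [6]. Aiyer et al. [7] ask more generally which metrics can be evaluated from finite samples. Our concern is the additional difficulty caused by having few samples from each of many distributions.

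For one prompt and slope one, our problem is that of estimating total variation distance. Valiant and Valiant [8] showed that order $k/\log k$ samples are necessary and sufficient for constant accuracy. Jiao, Han and Weissman [9] proved that the minimax error has order $\sqrt{k/(r\log r)}$ in the range considered here, against $\sqrt{k/r}$ for the plug-in estimator. Their bounds match up to constant factors. To our knowledge, the leading constant was not known.

These results use polynomial approximation for upper bounds and moment-matching priors for lower bounds, an approach that goes back to [10]. Cai and Low [11] obtained a sharp constant, also involving $\mathfrak b$, for the $\ell_1$ norm of a vector of bounded Gaussian means. For unbounded means they obtained the order of the risk.

The closest work on many small samples concerns $n$ coins, each tossed $r$ times. Tian, Kong and Valiant [12] and Vinayak et al. [13] showed that, for $r$ up to a power of $n$, the optimal Wasserstein error for the distribution of the biases has order $\max\{1/r,1/\sqrt{r\log n}\}$. The same two regimes appear below. We determine the dependence on $k$, the leading constant, and the transition between the regimes. A $\sqrt k$ barrier, up to logarithms, is also known for the approximate degree of distance from uniformity in quantum query complexity [14].

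Our lower bounds use priors that differ only at high frequencies, as in sharp deconvolution bounds [15]. Complex analysis was applied to related minimax problems in [16]. The step that we add rests on a simple observation: at a complex angle, the modulus of a multinomial likelihood is a multiple of another multinomial likelihood.

## 3 PRD with Few References per Prompt

For distributions $P,Q$ on $[k]=\{1,\dots,k\}$, the PRD curve of [1, Theorem 2] consists of the precision–recall pairs
$$\alpha_{P,Q}(\lambda)=\sum_{\omega}\min\big(\lambda P(\omega),Q(\omega)\big),\qquad \beta_{P,Q}(\lambda)=\alpha_{P,Q}(\lambda)/\lambda,\qquad\lambda>0.$$
Since $\beta_{P,Q}(\lambda)=\alpha_{Q,P}(1/\lambda)$, it is enough to study precision at slopes $\lambda\ge1$.

### 3.1 Derivation

We first explain the answer informally. Write the probabilities of one cell as $p=\sin^2\theta$ and $q=\sin^2\psi$. The cell contributes $\min(\lambda p,q)$, which has a kink along $\lambda p=q$. For small probabilities, the kink has the form $-\sqrt q\,|\psi-\sqrt\lambda\,\theta|$.

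The mean of a statistic based on $r$ references and $s$ model samples is a trigonometric polynomial in these angles. Its frequencies are at most $2r$ and $2s$, and high frequencies are exponentially expensive in variance. There are $nk$ cells to average over, so the affordable exponent is $\log(nk)$. This determines the highest usable frequency across the kink, which we call $2D$.

With frequencies up to $2D$, the function $|u|$ can be approximated within $\mathfrak b/(2D)$ and no better. Here
$$\mathfrak b=\inf_g\ \sup_{u\in\mathbb R}\big||u|-g(u)\big|=0.2801\ldots,$$
where $g$ ranges over entire functions of exponential type at most one. This is Bernstein's constant [17, 18]. Summing over cells and using $\sum_\omega\sqrt{Q(\omega)}\le\sqrt k$ suggests the error $\mathfrak b\sqrt k/(2D)$.

### 3.2 Formal definition

**Definition 1.** A *benchmark* consists of $n$ arbitrary pairs $(P_i,Q_i)$ of distributions on $[k]$. For each $i$ we observe $r$ samples from $P_i$ and $s$ samples from $Q_i$, all independent. One of $r,s$ may be infinite, which means that the corresponding distributions are known. The precision of the benchmark is
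$$\alpha(\lambda)=\frac1n\sum_{i=1}^n\alpha_{P_i,Q_i}(\lambda).$$

This is the ordinary precision of the joint distribution of a uniformly chosen prompt and its output. The cells may have a different meaning for each prompt, but they are fixed before the samples are drawn.

**Definition 2.** The *minimax error* is $R=\inf_{\hat\alpha}\sup\,\mathbb E|\hat\alpha-\alpha(\lambda)|$, where the supremum is over all choices of the pairs $(P_i,Q_i)$.

Throughout, $m=\min(r,s)$ and $L=\log(nk)$, with natural logarithms. We write $a\gg b$ for $a/b\to\infty$. Let
$$I(u)=(1+u)\log(1+u)+(1-u)\log(1-u)\quad(0\le u\le1),\qquad I(u)=\infty\quad(u>1).$$
The *resolution* of the benchmark is
$$D=\max\{x\ge0:\Psi(x)\le L\},\qquad\text{where}\quad \Psi(x)=r\,I\!\Big(\frac{\sqrt\lambda\,x}{r}\Big)+s\,I\!\Big(\frac xs\Big).\tag{1}$$
A term with infinite sample size is omitted. For fixed $\lambda$, the resolution has order $\min\{m,\sqrt{mL}\}$.

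**Theorem 1.** *Fix $\lambda\ge1$. Let $k\to\infty$, and let $n,r,s$ depend on $k$ in any way such that $D\gg\sqrt k$ and $m\le k\,(nk)^{o(1)}$. Then*
$$R=(1+o(1))\,\frac{\mathfrak b\,\sqrt k}{2D}.$$

The second hypothesis says that samples are not abundant. It holds for every $n$ if $m\le k^{1+o(1)}$. It also holds whenever $n$ grows faster than every power of $m$.

The next theorem describes what happens when the resolution is much smaller than $\sqrt k$.

**Theorem 2.** *Let $\alpha_0,\alpha_1$ be the precision functions of any two pairs of distributions on finite spaces, and let $\varepsilon\in(0,1)$. There are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$. Let the model $Q$ be uniform on $[k]$ and known. There are two laws $\Pi_0,\Pi_1$ for the reference distribution $P$ such that:*

1. *Under $\Pi_j$, we have $\mathbb E\sup_{0<\lambda\le1/\varepsilon}|\alpha_{P,Q}(\lambda)-\alpha_j(\lambda)|\le\varepsilon$.*
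2. *If $r\le c\sqrt k$, the $r$ references of a prompt have exactly the same law under $\Pi_0$ and $\Pi_1$.*
3. *If $r\le ck/\log(nk)$ and $P_1,\dots,P_n$ are drawn independently from $\Pi_j$, the two laws of the entire data set are within $\varepsilon$ in total variation.*

For example, $\alpha_0$ may come from equal distributions and $\alpha_1$ from disjoint ones. Both theorems are proved in the appendix.

### 3.3 Algorithm

The *spectrum* of a function is the support of its Fourier transform $\mathcal F$. Fix $\varepsilon\in(0,1/10)$ and choose two even real Schwartz functions:

- a function $\kappa$ with integral one and spectrum in $[-1,1]$, such that $|\cdot|*\kappa$ is uniformly within $\mathfrak b+\varepsilon$ of $|\cdot|$ (see Lemma 1);
- a function $V$ with $\mathcal FV=1$ on $[-1-\varepsilon,1+\varepsilon]$ and spectrum in $[-1-2\varepsilon,1+2\varepsilon]$.

Set $\tau=2(1-3\varepsilon)D$. For a continuous function $G$ on $[0,1]^2$, define
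$$(KG)(\sin^2\theta,\sin^2\psi)=\iint G\Big(\sin^2\big(\theta+\tfrac{u}{\sqrt\lambda\tau}\big),\ \sin^2\big(\psi+\tfrac v\tau\big)\Big)V(u)\kappa(v)\,du\,dv .$$
This operator multiplies the Fourier coefficient of $\cos(2l\theta)\cos(2l'\psi)$ by $\mathcal FV(2l/(\sqrt\lambda\tau))\,\mathcal F\kappa(2l'/\tau)$. Hence $KG$ is a polynomial in $(p,q)$. Its degrees are at most $(1-\varepsilon)\sqrt\lambda D\le r$ and $(1-\varepsilon)D\le s$.

Let $f(p,q)=\min(\lambda p,q)$ and $t=L^2/k$. Take a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put
$$\chi(p,q)=\chi_0\big((\lambda p+q)/t\big),\qquad g=K(\chi f).$$
Given the counts $N,M$ of a cell, let $\hat g(N,M)$ be the unique unbiased estimator of $g(p,q)$. It replaces each monomial $p^aq^b$ by $\binom Na\binom Mb\big/\big(\binom ra\binom sb\big)$. Our estimator is
$$\hat\alpha=\frac1n\sum_{i=1}^n\sum_{\omega=1}^k\Big[\hat g(N_{i\omega},M_{i\omega})+\big((1-\chi)f\big)\Big(\frac{N_{i\omega}}r,\frac{M_{i\omega}}s\Big)\Big].\tag{2}$$
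Known probabilities are inserted directly. Thus heavy cells use the plug-in rule of [1], while light cells use an unbiased estimate of a smoothed minimum.

### 3.4 Connection to total variation distance

The total variation distance between $P$ and $Q$ is $1-\alpha_{P,Q}(1)$, so Theorem 1 also covers the classical problem.

**Corollary 1.** *Fix $\lambda\ge1$. If $k\to\infty$, $L=o(m)$ and $k/L\ll m\le k(nk)^{o(1)}$, then*
$$R\sim\frac{\mathfrak b}2\sqrt{\frac{k}{\log(nk)}\Big(\frac\lambda r+\frac1s\Big)} .$$
*In particular, let $n=1$ and $k/\log k\ll r\le k^{1+o(1)}$. The minimax error for the total variation distance to the uniform distribution is asymptotic to $\frac{\mathfrak b}2\sqrt{k/(r\log k)}$. For two unknown distributions with $r$ samples each, it is $\sqrt2$ times as large.*

## 4 Application to Benchmark Design

### 4.1 Adding references

**Corollary 2.** *Fix $\lambda\ge1$ and let $k\to\infty$. Then $R\to0$ if and only if $m\gg\max\{\sqrt k,\ k/\log(nk)\}$.*

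Read in the other direction, $m$ samples per prompt support a clustering only if it has far fewer than $m\cdot\min\{m,\log(nk)\}$ cells. Drawing unlimited samples from the model does not remove the limit set by the references.

### 4.2 Adding prompts

In Corollary 1, the number of prompts enters only through a logarithm. With a known model, halving the number of references must be paid for by squaring $nk$. Eventually even this exchange stops.

**Corollary 3.** *Fix $\lambda\ge1$ and let $s=\infty$, $k\to\infty$ and $r\gg\sqrt k$. If $nk\ge4^r$, then*
$$R\sim\frac{\mathfrak b\sqrt{\lambda k}}{2r},$$
*however large $n$ is. If instead $L/r\to\ell\in(0,\log4)$, the error is asymptotically larger by the factor $1/I^{-1}(\ell)$.*

### 4.3 Precision versus recall

Suppose that the model is known and the hypotheses of Theorem 1 hold. Recall at slope $1/\lambda$ is precision at slope $\lambda$ with $r$ and $s$ exchanged. By (1), this exchange multiplies $D$ by $\sqrt\lambda$. The minimax error for precision at slope $\lambda$ is therefore asymptotically $\sqrt\lambda$ times that for recall at slope $1/\lambda$. Scarce references make invented modes harder to measure than dropped ones.

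## 5 Conclusion

For large state spaces, a single number $D$ governs what a benchmark can say about precision and recall. If $D\ll\sqrt k$, consistent estimation is impossible. If $D\gg\sqrt k$ and $m\le k(nk)^{o(1)}$, the best error is asymptotic to $\mathfrak b\sqrt k/(2D)$.

These are asymptotic worst-case statements for fixed cells. We have not determined the limiting error when $D$ has the same order as $\sqrt k$, or the constant when samples are more abundant than Theorem 1 allows. Assumptions that connect different prompts may reduce the number of references required. Theorem 2 shows that some additional assumption is necessary to do so.

## A Proofs

Constants $c,C>0$ may depend on $\lambda$, $\varepsilon$ and the fixed functions chosen in a proof. They never depend on $k,n,r,s$. For vectors, $|\cdot|$ is the Euclidean norm.

The series $I(u)=\sum_{j\ge1}u^{2j}/(j(2j-1))$ shows that $u^2\le I(u)\le u^2\log4$ on $[0,1]$ and that $I(u)\sim u^2$ at zero. Consequently
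$$c\min\{m,\sqrt{mL}\}\le D\le\min\{m,\sqrt{mL}\},\qquad D^2(\lambda/r+1/s)\le L.\tag{3}$$
Also, $\Psi$ is convex with $\Psi(0)=0$. We begin with five auxiliary results.

**Lemma 1.** *Let $0<\varepsilon<\mathfrak b$.*

*(a) There is an even real Schwartz function $\kappa$ with integral one and spectrum in $[-1,1]$ such that $\sup_u\big|(|\cdot|*\kappa)(u)-|u|\big|\le\mathfrak b+\varepsilon$.*

*(b) There is an even real Schwartz function $\sigma$ with compact spectrum in $\{|\xi|>1\}$ such that $\int|\sigma|=2$ and $\int|u|\sigma(u)\,du\ge2(\mathfrak b-\varepsilon)$.*

*Proof.* (a) Choose $g_0$ of exponential type at most one within $\mathfrak b+\varepsilon/2$ of $|u|$. We may take it real and even. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $[-1,1]$ and its derivatives grow at most polynomially.

Take even real Schwartz functions $A,W$ with spectra in $[-1,1]$, such that $\int A=1$ and $0\le W\le W(0)=1$. Put $W_\delta(u)=W(\delta u)$ and
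$$g_1=g_0W_\delta+A*\big(|\cdot|(1-W_\delta)\big).$$
The function $|u|(1-W_\delta(u))$ has second derivative $O(\delta)$, so convolution with $A$ changes it by $O(\delta)$. Hence $g_1$ is within $\mathfrak b+\varepsilon/2+O(\delta)$ of $|u|$.

Moreover, $g_1=A*|\cdot|+S$, where $S=g_0W_\delta-A*(|\cdot|W_\delta)$ is an even Schwartz function with spectrum in $[-1-\delta,1+\delta]$. Thus $g_1=|\cdot|*(A+S''/2)$. Dilating the kernel $A+S''/2$ by $1+\delta$, while keeping its integral equal to one, moves its spectrum into $[-1,1]$ and multiplies the error by $1+\delta$. Take $\delta$ small.

(b) Let $\mathcal S$ be the space of real Schwartz functions with compact spectrum in $\{|\xi|>1\}$. Suppose that $\int|u|\sigma\le(\mathfrak b-\varepsilon)\|\sigma\|_1$ for all $\sigma\in\mathcal S$. By Hahn–Banach, there is a function $e$ with $\|e\|_\infty\le\mathfrak b-\varepsilon$ such that $|u|-e(u)$ annihilates $\mathcal S$. Its spectrum then lies in $[-1,1]$, so it agrees almost everywhere with an entire function of type at most one. This contradicts the definition of $\mathfrak b$. Hence some $\sigma\in\mathcal S$ violates the inequality. Take its even part and normalize. ∎

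Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$.

**Lemma 2.** *Let $N\sim\mathrm{Bin}(r,p)$ and $l+1\le r$. The unbiased estimator $\hat\varphi_l(N)$ of $\varphi_l(p)$ satisfies, for every $p$,*
$$\mathbb E_p\hat\varphi_l^2\le(2l+1)\exp\big(rI((l+1)/r)\big).$$

*Proof.* Let $U$ be uniform on $[0,1]$ and let $N\mid U\sim\mathrm{Bin}(r,U)$. The Bernstein–Durrmeyer operator maps $G$ to the function $p\mapsto\mathbb E_p\,\mathbb E[G(U)\mid N]$. By [19], it has eigenfunctions $\varphi_l$, $l\le r$, with eigenvalues
$$\gamma_l=\frac{r!\,(r+1)!}{(r-l)!\,(r+l+1)!}.$$
Therefore $\hat\varphi_l=\gamma_l^{-1}\mathbb E[\varphi_l(U)\mid N]$ and $\int_0^1\mathbb E_p\hat\varphi_l^2\,dp=1/\gamma_l$.

Expanding $\hat\varphi_l$ in products of the $r$ standardized Bernoulli variables gives
$$\mathbb E_p\hat\varphi_l^2=\sum_{j=0}^l\frac{(p(1-p))^j\,\varphi_l^{(j)}(p)^2}{j!^2\binom rj}.$$
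The numerator is $(2l+1)\mathsf P_l^j(1-2p)^2$, where $\mathsf P_l^j$ is the associated Legendre function. The addition theorem and the standard normalization give
$$\mathsf P_l^j(x)^2\le\frac{(l+j)!}{(l-j)!}=(2l+1)\int_0^1\mathsf P_l^j(1-2p)^2\,dp\qquad(|x|\le1).$$
So each term is at most $2l+1$ times its integral, and $\mathbb E_p\hat\varphi_l^2\le(2l+1)/\gamma_l$. Finally, $I'(u)=\log\frac{1+u}{1-u}$ is increasing, and therefore
$$\log(1/\gamma_l)=\sum_{i=1}^lI'\Big(\frac i{r+1}\Big)\le rI\Big(\frac{l+1}r\Big).\qquad∎$$

**Lemma 3.** *Let $(N_\omega)$ and $(M_\omega)$ be independent multinomial vectors. For any functions $G_\omega$,*
$$\operatorname{Var}\sum_\omega G_\omega(N_\omega,M_\omega)\le2\sum_\omega\operatorname{Var}G_\omega(N_\omega,M_\omega).$$

*Proof.* Let $\Gamma$ be the Gram matrix of the standardized cell indicators of one draw from the first distribution. An indicator of variance zero is replaced by zero. Define $\Gamma'$ in the same way for the second distribution. For a draw $X$ and real numbers $d_\omega$,
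$$\operatorname{Var}d_X=\tfrac12\sum_{\omega\ne\omega'}p_\omega p_{\omega'}(d_\omega-d_{\omega'})^2\le2\sum_\omega d_\omega^2\,p_\omega(1-p_\omega).$$
Thus $\Gamma$ and $\Gamma'$ have operator norm at most two.

Expand each $G_\omega$ in products of the standardized indicators of cell $\omega$, giving coefficient zero to products that vanish. Products over different sets of draws are orthogonal, also across cells. Fix a nonempty set consisting of $i$ draws from the first sample and $j$ from the second. The Gram matrix of the corresponding $k$ products is the entrywise product of $i$ copies of $\Gamma$ and $j$ copies of $\Gamma'$. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix with diagonal at most one preserves the norm bound two. Sum over the sets of draws. ∎

Let $w$ be the probability density proportional to $(1+u^6)^{-1}$.

**Lemma 4.** *Let $\zeta>0$, and let $\sigma$ be a real Schwartz function with compact spectrum in $\{|\xi|>\zeta\}$. Let $H$ be entire, real on $\mathbb R$, and bounded on horizontal strips. For every $y\ge0$,*
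$$\Big|\int\sigma H\Big|\le C_{\sigma,\zeta}\,e^{-\zeta y}\int|H(u+iy)|\,w(u)\,du .$$

*Proof.* On $\mathbb R$ we have $\sigma=2\operatorname{Re}\sigma_>$, where $\sigma_>(z)=\frac1{2\pi}\int_\zeta^\infty\mathcal F\sigma(\xi)e^{i\xi z}d\xi$. This entire function decays rapidly on horizontal strips. Cauchy's theorem gives
$$\int\sigma H=2\operatorname{Re}\int\sigma_>(u+iy)H(u+iy)\,du.$$
The positive spectrum lies in $[\zeta',\infty)$ for some $\zeta'>\zeta$. Six integrations by parts give
$$|\sigma_>(u+iy)|\le C(1+y)^6e^{-\zeta'y}w(u)\le Ce^{-\zeta y}w(u).\qquad∎$$

Given an orthonormal basis $v_1,\dots,v_{k-1},a$ of $\mathbb R^k$, define spherical coordinates by
$$x(\theta)=\sum_{\omega<k}T_{\omega-1}\sin\theta_\omega\,v_\omega+T_{k-1}\,a,\qquad T_\omega=\prod_{j\le\omega}\cos\theta_j.\tag{4}$$
For real angles, $(x_\omega(\theta)^2)_\omega$ is a probability vector. Under it, a sample $z\in[k]^r$ has probability $H_z(\theta)=\prod_ix_{z_i}(\theta)^2$, which is a trigonometric polynomial.

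**Lemma 5.** *Suppose that one angle has imaginary part $b$ and the others are real. Then $\tilde P(\omega)=|x_\omega|^2/|x|^2$ is a distribution, and for every $z$,*
$$|H_z(\theta)|\le\cosh(2b)^r\,\tilde P^{\otimes r}(z).$$

*Proof.* As a function of that angle, $x=x^0+T_{\omega-1}(\sin\theta_\omega\,v_\omega+\cos\theta_\omega\,v)$. The real vectors $x^0,v_\omega,v$ are orthogonal, $|v|=1$, and $|x^0|^2+T_{\omega-1}^2=1$. Since $|\sin\theta_\omega|^2+|\cos\theta_\omega|^2=\cosh2b$, we have $1\le|x|^2\le\cosh2b$. Finally, $|H_z|=|x|^{2r}\tilde P^{\otimes r}(z)$. ∎

### A.1 Proof of Theorem 1: upper bound

We analyze (2), using the notation of Section 3.3.

*Smoothing error.* We claim that
$$|Kf-f|(p,q)\le(\mathfrak b+\varepsilon)\frac{\sqrt q}\tau+C\Big(\frac q\tau+\frac1{\tau^2}\Big).\tag{5}$$
Put $\Delta=\lambda p-q$, $X=2\sqrt{\lambda p(1-p)}$ and $Y=2\sqrt{q(1-q)}$. Expand both squared sines to first order, and use $2\min(x,y)=x+y-|x-y|$. Since the kernels are even,
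$$Kf-f=-\tfrac12E+O(\tau^{-2}),\qquad E=\iint\Big(\Big|\Delta+\frac{Xu-Yv}\tau\Big|-|\Delta|\Big)V(u)\kappa(v)\,du\,dv.$$
If $p=q=0$, then $E=0$. Otherwise, one of the following cases applies.

- Suppose that $|\Delta|\ge\varepsilon q/2$. Then $X^2+Y^2\le C|\Delta|$. The inequality $0\le|\Delta+z|-|\Delta|-z\operatorname{sgn}\Delta\le z^2/|\Delta|$ gives $|E|\le C/\tau^2$.
- Suppose that $q>\varepsilon/2$. Then $|E|\le C/\tau\le Cq/\tau$.
- Suppose that $|\Delta|<\varepsilon q/2$ and $q\le\varepsilon/2$. Then $X\le(1+\varepsilon)Y$, so $\mathcal FV(X\xi)\,\mathcal F\kappa(Y\xi)=\mathcal F\kappa(Y\xi)$. The term $Xu$ can therefore be deleted without changing $E$. Lemma 1(a) gives $|E|\le(\mathfrak b+\varepsilon)Y/\tau\le2(\mathfrak b+\varepsilon)\sqrt q/\tau$.

This proves (5).

*Effect of the cutoff.* Regard $f$, $\chi$ and $W=\lambda p+q$ as functions of $z=(\theta,\psi)$. Then $f\le W$, the function $\sqrt W$ is $C$-Lipschitz, $|\nabla\chi|\le C/\sqrt t$, and $|\nabla^2\chi|\le C/t$. For every increment $d$,
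$$\big(\chi(z+d)-\chi(z)\big)f(z+d)=f(z)\,\nabla\chi(z)\cdot d+O(|d|^2).\tag{6}$$
If $W(z)\le8t$, this follows from Taylor's formula for $\chi$ together with
$$|f(z+d)-f(z)|\le C(\sqrt t\,|d|+|d|^2),\qquad|\chi(z+d)-\chi(z)|\le\min(1,C|d|/\sqrt t).$$
If $W(z)>8t$, the linear term vanishes. The left side is then at most $2t$, and it is zero unless $|d|\ge c\sqrt t$.

Integrating (6) against the even kernels gives $|K(\chi f)-\chi Kf|\le C/\tau^2$. Hence the bound (5) also holds for $|g-\chi f|$. Summing over the cells of one prompt bounds the bias of the polynomial part by
$$(\mathfrak b+\varepsilon)\frac{\sqrt k}\tau+C\Big(\frac1\tau+\frac k{\tau^2}\Big)=(\mathfrak b+\varepsilon+o(1))\frac{\sqrt k}\tau.\tag{7}$$

*Variance.* The translate of $\chi f$ by $d$ is at most $2t$, and it vanishes unless $p,q\le C(t+|d|^2)$. Minkowski's inequality gives
$$\|g\|_{L^2([0,1]^2)}\le Ct(t+\tau^{-2})\le Ct^2.$$
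Expand $g=\sum c_{ll'}\varphi_l(p)\varphi_{l'}(q)$. For large $k$, all indices that occur satisfy $l+1\le(1-\varepsilon/2)\sqrt\lambda D$ and $l'+1\le(1-\varepsilon/2)D$. By convexity, $\Psi((1-\varepsilon/2)D)\le(1-\varepsilon/2)L$. Lemma 2 and Cauchy–Schwarz now yield, at every $(p,q)$,
$$\mathbb E\hat g^2\le(nk)^{1-\varepsilon/2}\Big(\sum|c_{ll'}|\sqrt{(2l+1)(2l'+1)}\Big)^2\le C(nk)^{1-\varepsilon/2}D^4t^4 .$$
For an infinite sample size, use $\varphi_l^2\le2l+1$ in place of Lemma 2.

By Lemma 3 and independence across prompts, the polynomial part of (2) has variance at most
$$\frac{Ck}n(nk)^{1-\varepsilon/2}D^4t^4=C\,\frac k{D^2}\Big(\frac{D^2}k\Big)^3L^8(nk)^{-\varepsilon/2}=o\Big(\frac k{D^2}\Big).\tag{8}$$
The last step uses $D^2/k\le mL/k\le(nk)^{o(1)}$.

*Plug-in part.* The function $(1-\chi)f$ is $C$-Lipschitz in $(p,q)$ and vanishes where $\lambda p+q\le t$. The deviation $Z=|N/r-p|+|M/s-q|$ satisfies $\mathbb EZ^2\le2(p+q)/m$.

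At most $C/t$ cells have $\lambda p+q\ge t/2$. By Cauchy–Schwarz, their total expected error is at most $C/\sqrt{mt}$. In any other cell, the error is at most $CZ\,\mathbf 1\{Z\ge t/(2\lambda)\}\le CZ^2/t$. These cells contribute at most $C/(mt)$. Since $mt\ge D^2L/k$, both contributions are $o(\sqrt k/D)$.

Combining this with (7) and (8) gives
$$\limsup\frac{2DR}{\sqrt k}\le\frac{\mathfrak b+\varepsilon}{1-3\varepsilon}.$$
Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 1: lower bound

Fix $\varepsilon\in(0,1/10)$ and take $\sigma$ from Lemma 1(b). Since $\int\sigma=0$, its positive part $\mu_0$ and negative part $\mu_1$ are symmetric probability densities. All their moments are finite. Their absolute first moments satisfy $\bar u_0-\bar u_1\ge2(\mathfrak b-\varepsilon)$.

In this section, put
$$\tau=2(1+\varepsilon)^2D,\qquad h=\sqrt k/\tau,\qquad k'=k-1.$$
Then $h\to0$, $1/\tau=o(h)$ and $1/h\le(nk)^{o(1)}$. Define unit vectors in $\mathbb R^k$ by
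$$a=\Big(\tfrac1{\sqrt{\lambda k'}},\dots,\tfrac1{\sqrt{\lambda k'}},\sqrt{1-\tfrac1\lambda}\Big),\qquad a'=\Big(\tfrac1{\sqrt{k'}},\dots,\tfrac1{\sqrt{k'}},0\Big).$$
We will choose $b_1,b_2\ge0$, not both zero, and set
$$y=\tau(\sqrt\lambda\,b_1+b_2),\qquad c_1=b_1/y,\qquad c_2=b_2/y.$$
Thus $\sqrt\lambda c_1+c_2=1/\tau$. If $r$ or $s$ is infinite, the corresponding $b_i$ is zero. That distribution is then deterministic, and its factors are omitted from all likelihoods.

Under hypothesis $j\in\{0,1\}$, let $U_1,\dots,U_{k'}$ be independent with density $\mu_j$, and let $U_k=0$.

**Step 1: the value of the precision.** Suppose that nonzero random vectors in $\mathbb C^k$ satisfy
$$x=a-c_1U+\rho,\qquad x'=a'+c_2U+\rho',\qquad\mathbb E|\rho|^2+\mathbb E|\rho'|^2=o(h^2).\tag{9}$$
Let $P(\omega)=|x_\omega|^2/|x|^2$ and $Q(\omega)=|x'_\omega|^2/|x'|^2$. We claim that
$$\mathbb E\big|\alpha_{P,Q}(\lambda)-(1-h\bar u_j)\big|=o(h).\tag{10}$$

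The $\ell_1$ distance between $(|x_\omega|^2)_\omega$ and $(a_\omega^2-2c_1a_\omega U_\omega)_\omega$ is at most $2|\rho|+|\rho-c_1U|^2$, which has mean $o(h)$. The entries of the second vector sum to one up to an error of mean absolute value $O(1/\tau)$. Normalization therefore also costs $o(h)$. The same holds for $x'$.

Since precision is Lipschitz in $\ell_1$, we may replace it by
$$\sum_{\omega\le k'}\min\Big(\frac1{k'}-\frac{2\sqrt\lambda c_1U_\omega}{\sqrt{k'}},\ \frac1{k'}+\frac{2c_2U_\omega}{\sqrt{k'}}\Big)=1+\frac1{\sqrt{k'}}\sum_{\omega\le k'}\Big((c_2-\sqrt\lambda c_1)U_\omega-\frac{|U_\omega|}\tau\Big).$$
This has mean $1-\sqrt{k'}\,\bar u_j/\tau$ and standard deviation $O(1/\tau)$, which proves (10).

We next construct two priors on $(P,Q)$ that satisfy (10) and give asymptotically indistinguishable data when used independently for the $n$ prompts. By passing to subsequences, it suffices to treat the following two cases.

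**Step 2: the case $L\ge\log^2k$.** For $u\ge0$,
$$\sup_{b\ge0}\,(2ub-\log\cosh2b)=I(u)/2.$$
Also, $\Psi(\tau/2)\ge(1+\varepsilon)\Psi((1+\varepsilon)D)>(1+\varepsilon)L$. We can therefore choose $b_1,b_2$ such that
$$y-r\log\cosh2b_1-s\log\cosh2b_2\ge(1+\varepsilon)L/2.\tag{11}$$

Let $e_1,\dots,e_k$ be the standard basis. The vectors
$$v_\omega=e_\omega-\frac{a_\omega(a+e_k)}{1+a_k},\qquad\omega<k,$$
together with $a$, form an orthonormal basis. Define $x$ by (4) with $\theta_\omega=-c_1U_\omega$. Define $x'$ in the same way from $a'$, with angles $c_2U_\omega$.

To check (9), put $\Theta=\sum\theta_\omega^2$ and $S_\omega=T_{\omega-1}\sin\theta_\omega$. We have $|1-T_\omega|\le\Theta/2$ and $|S_\omega-\theta_\omega|\le|\theta_\omega|\Theta$. Hence
$$|\rho|\le\Theta^{3/2}+\Theta/2+\sqrt2\,\Big|\sum_{\omega<k}a_\omega S_\omega\Big|.$$
Here $(\mathbb E\Theta^3)^{1/3}\le Ch^2$. By symmetry of $\mu_j$, the $S_\omega$ are martingale differences, so the last sum has second moment $O(\tau^{-2})$. This proves (9) for $\rho$, and the argument for $\rho'$ is the same.

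Let $\Pi_j$ be the resulting prior, and let $\mathsf M_j$ be the law of the data of one prompt under it. Change the densities of $U_1,\dots,U_{k'}$ from $\mu_0$ to $\mu_1$ one at a time. At step $\omega$, condition on the other coordinates and apply Lemma 4 to the likelihood as a function of $U_\omega$.

Replacing $U_\omega$ by $u+iy$ gives the two affected angles imaginary parts $-b_1$ and $b_2$. Lemma 5 bounds the modulus of the likelihood by $\cosh(2b_1)^r\cosh(2b_2)^s$ times the likelihood under a pair $(\tilde P,\tilde Q)$. This pair does not depend on the data.

Let $\Pi_*$ be the law of this pair when $\omega$ is uniform, $u\sim w$, and the other coordinates have their laws at step $\omega$. Let $\mathsf M_*$ be the corresponding law of the data. By (11), pointwise,
$$|\mathsf M_0-\mathsf M_1|\le Ck\,(nk)^{-(1+\varepsilon)/2}\,\mathsf M_* .$$

Now use the priors $(1-h^2)\Pi_j+h^2\Pi_*$. They still satisfy (10), because precision lies in $[0,1]$. Both data laws dominate $h^2\mathsf M_*$, so their $\chi^2$ divergence is at most $Ck^2h^{-2}(nk)^{-1-\varepsilon}$. The Kullback–Leibler divergence for $n$ independent prompts is therefore at most
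$$Ckh^{-2}(nk)^{-\varepsilon}.$$
This tends to zero, since $k\le e^{\sqrt L}$ and $1/h\le(nk)^{o(1)}$.

**Step 3: the case $L<\log^2k$.** Here a factor $k$ cannot be spared, so we make the cells independent by Poisson sampling.

By (3), $m\ge k/L$ for large $k$, and $D/m\to0$. The inequality $\Psi((1+\varepsilon)D)>L$ and the relation $I(u)\sim u^2$ then give
$$\tfrac14\tau^2(\lambda/r+1/s)\ge(1-o(1))(1+\varepsilon)^2L.$$
Put $r'=(1+\varepsilon/2)r$ and $s'=(1+\varepsilon/2)s$, and choose $b_1=\sqrt\lambda\tau/(4r')$ and $b_2=\tau/(4s')$. Then $y\le CL$ by (3). For large $k$,
$$y-2r'b_1^2-2s'b_2^2=\tfrac18\tau^2(\lambda/r'+1/s')\ge(1+\varepsilon)L/2.\tag{12}$$

Let $\eta=L^{-3}$ and $Z_k=0$. Independently for each $\omega<k$, set $Z_\omega=U_\omega$ with probability $1-\eta$. Otherwise set $Z_\omega=u+iy$ with an independent $u\sim w$. Define
$$x=a-c_1Z,\qquad x'=a'+c_2Z,$$
and obtain $P,Q$ as in Step 1. The remainders have mean square at most $Ck\eta(1+y^2)/\tau^2=O(h^2/L)$, so (9) holds.

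Consider first an experiment in which each cell reports independent Poisson counts with means $r'|x_\omega|^2$ and $s'|x'_\omega|^2$. For complex $z$,
$$\Big|e^{-r'z^2}\frac{(r'z^2)^N}{N!}\Big|=e^{2r'(\operatorname{Im}z)^2}\;e^{-r'|z|^2}\frac{(r'|z|^2)^N}{N!}.$$
Let $\mathsf M_*$ now denote the law of the two counts of a cell when $Z_\omega=u+iy$ and $u\sim w$. By Lemma 4 and (12), the laws of this cell under the two hypotheses differ pointwise by at most $C(nk)^{-(1+\varepsilon)/2}\mathsf M_*$. Both dominate $\eta\mathsf M_*$.

All cells and prompts are independent, and the last cell has the same law under both hypotheses. The total Kullback–Leibler divergence is therefore at most
$$C\,nk\,\eta^{-1}(nk)^{-1-\varepsilon}=CL^3(nk)^{-\varepsilon}\to0.$$

It remains to recover fixed sample sizes. We have $\mathbb E|x|^2\ge1$ and
$$\sum_{\omega<k}\mathbb E|x_\omega|^4\le Ck\big(k^{-2}+\tau^{-4}(1+\eta y^4)\big)\le CL/k.$$
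For independent nonnegative variables $\xi_i$, the sum falls $d$ below its mean with probability at most $\exp(-d^2/(2\sum\mathbb E\xi_i^2))$. Hence $|x|^2\ge1-\varepsilon/4$, except with probability $e^{-ck/L}$. On that event, the total reference count is Poisson with mean at least $(1+\varepsilon/8)r$. It is at least $r$, except with probability $e^{-cr}\le e^{-ck/L}$. The same argument applies to the model counts.

Since $ne^{-ck/L}\to0$, all prompts have enough observations with probability tending to one. Put the observations of each sample in random order and keep the first $r$ or $s$. This reproduces the original experiment up to $o(1)$ in total variation. The two hypotheses are thus indistinguishable there as well.

**Step 4: conclusion.** In both cases, the laws of the full data are at total variation distance $o(1)$. By (10) and the triangle inequality, $\alpha(\lambda)$ has mean distance $o(h)$ from $1-h\bar u_j$ under hypothesis $j$. For any estimator, the average of its two expected errors is therefore at least
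$$\tfrac12h(\bar u_0-\bar u_1)(1-o(1))-o(h)\ge\frac{\mathfrak b-\varepsilon-o(1)}{(1+\varepsilon)^2}\cdot\frac{\sqrt k}{2D}.$$
Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2

*Representing the curves.* Every precision function on a finite space has the form $\alpha_j(\lambda)=\mathbb E\min(\lambda Y_j,1)$. Here $Y_j$ is the ratio of reference probability to model probability at a point drawn from the model. It takes finitely many values and has mean at most one.

Fix a small $\eta>0$. With probability $\eta$, replace $Y_j$ by a constant chosen to make the mean exactly one. Let $Z$ have unit variance and an even Schwartz density with compact spectrum. Such a density is obtained by squaring an even real Schwartz function with compact spectrum, normalizing and rescaling. Using an independent fair sign and an independent $Z$, let $\nu_j$ be the density of
$$\pm\sqrt{(1-2\eta)Y_j}+\sqrt\eta\,Z.$$
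Both densities are even Schwartz functions with compact spectrum and second moment $1-\eta$. The function $u\mapsto\min(\lambda u^2,1)$ is $2\sqrt\lambda$-Lipschitz. For sufficiently small $\eta$, its integral against $\nu_j$ is therefore within $\varepsilon/4$ of $\alpha_j(\lambda)$ for all $\lambda\le1/\varepsilon$.

*Removing low frequencies.* Let $A$ be an even real Schwartz function with $\mathcal FA=1$ on $[-2,2]$. For $0<\zeta<1$, put
$$A_\zeta(u)=\zeta A(\zeta u),\qquad e=(\nu_0-\nu_1)*A_\zeta.$$
The moments of $\nu_0-\nu_1$ of orders zero to three vanish. Moreover,
$$\int(1+u^2)\,|A_\zeta^{(4)}(u-v)|\,du\le C\zeta^2(1+v^2).$$
Taylor's formula with integral remainder gives $\int(1+u^2)|e(u)|\,du\le C\zeta^2$.

Since $\int e=0$, the functions
$$\mu_0=\frac{\nu_0+e^-}{1+\int e^+},\qquad\mu_1=\frac{\nu_1+e^+}{1+\int e^+}$$
are probability densities with all moments finite. Their difference is proportional to $\nu_0-\nu_1-e$. It is thus a Schwartz function with compact spectrum in $\{|\xi|\ge2\zeta\}$. In particular, $\mu_0$ and $\mu_1$ have a common second moment $v$.

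Fix $\zeta$ so small that $v\le1-\eta/2$ and
$$\sup_{\lambda\le1/\varepsilon}\Big|\int\min(\lambda u^2,1)\,\mu_j(u)\,du-\alpha_j(\lambda)\Big|\le\varepsilon/2.\tag{13}$$

*The priors.* Draw $U_1,\dots,U_{k-1}$ independently from $\mu_j$ and set
$$\theta_\omega=\frac{U_\omega}{\sqrt{k-v(\omega-1)}}.$$
Let $P(\omega)=x_\omega(\theta)^2$, using (4) with the standard basis. This defines $\Pi_j$. All denominators are at least $J=\sqrt{\eta k/2}$.

*Part 1.* We have
$$\mathbb E\cos^2\theta_\omega=1-\frac v{k-v(\omega-1)}+O(k^{-2}),\qquad\operatorname{Var}\cos^2\theta_\omega=O(k^{-2}).$$
The product of the leading terms telescopes. For independent variables in $[0,1]$, the variance of the product is at most the sum of the variances. Hence, uniformly in $\omega<k$,
$$\mathbb E\Big|T_{\omega-1}^2-\frac{k-v(\omega-1)}k\Big|=O(k^{-1/2}).$$
Since $P(\omega)=T_{\omega-1}^2\sin^2\theta_\omega$ and the two factors are independent, $\mathbb E|kP(\omega)-U_\omega^2|=O(k^{-1/2})$. The last cell contributes at most $1/k$ to precision. Therefore
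$$\mathbb E\sup_{\lambda\le1/\varepsilon}\Big|\alpha_{P,Q}(\lambda)-\frac1k\sum_{\omega<k}\min(\lambda U_\omega^2,1)\Big|\to0.$$
The law of large numbers for this average holds uniformly on $[0,1/\varepsilon]$, because the summands are bounded and monotone in $\lambda$ and their mean is continuous. Together with (13), this proves part 1 for large $k$.

*Parts 2 and 3.* Change the densities of the $U_\omega$ one at a time and apply Lemmas 4 and 5, as in Step 2 above. Shifting $U_\omega$ by $iy$ gives $\theta_\omega$ an imaginary part of at most $y/J$. For every $y\ge0$, the two laws of the references of one prompt are therefore at total variation distance at most
$$Ck\,e^{-\zeta y}\cosh(2y/J)^r.\tag{14}$$
If $r<\zeta J/2$, this tends to zero as $y\to\infty$. The laws are then equal, which proves part 2.

For part 3, use $\cosh u\le e^{u^2/2}$ and take $y=\zeta J^2/(4r)$. The bound (14) becomes $Ck\exp(-\zeta^2\eta k/(16r))$. If $r\le ck/\log(nk)$ with $c\le\zeta^2\eta/32$, the distance for $n$ prompts is at most $C/(nk)$. This is at most $\varepsilon$ for large $k$. ∎

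### A.4 Proofs of the corollaries

*Corollary 1.* If $L=o(m)$, then $D/m\to0$ by (3). Since $I(u)\sim u^2$, equation (1) gives $D^2(\lambda/r+1/s)\sim L$. Apply Theorem 1.

For $n=1$, $\lambda=1$ and $s=\infty$, the lower bound uses Step 3. There $Q$ is uniform on $k-1$ cells and $P$ is supported on those cells. Relabeling $k-1$ as $k$ gives the claim for distance to the uniform distribution. ∎

*Corollary 2.* Let $M=\max\{\sqrt k,k/L\}$. By (3), $D\gg\sqrt k$ is equivalent to $m\gg M$.

If $m\gg M$, keep only $\min(m,k)$ samples from each distribution. Since $k\gg M$, Theorem 1 applies and gives $R\to0$.

Conversely, suppose that $m=O(M)$ along a subsequence. Take any $A\to\infty$ with $A\le\log k$, and raise each sample size to $\lceil AM\rceil$ if it is smaller. This cannot increase $R$. The enlarged benchmark satisfies the hypotheses of Theorem 1, and its resolution is at most $CA\sqrt k$ by (3). Thus $R\ge c/A$ for large $k$. Since $A$ may diverge arbitrarily slowly, $R$ cannot tend to zero. ∎

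*Corollary 3.* With $s=\infty$, equation (1) gives
$$D=\frac r{\sqrt\lambda}\,I^{-1}\big(\min\{L/r,\ \log4\}\big).$$
In both cases of the corollary, $D$ has order $r$, and $r=O(L)\le(nk)^{o(1)}$. Theorem 1 therefore applies. ∎
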